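# The step size threshold of the heavy ball gradient-projection system

Claude

*Autonomous unpublished manuscript*

**Résumé.** Soient $\Phi$ une fonction convexe à gradient $L$-lipschitzien sur un espace de Hilbert et $C$ un convexe fermé sur lequel elle atteint son minimum. Pour tout frottement $\gamma>0$, nous caractérisons un seuil $\Lambda(\gamma)$ pour le système du second ordre de type gradient-projection de pas $\mu$. Si $\mu L<\Lambda(\gamma)$, les trajectoires convergent faiblement. Si $\mu L>\Lambda(\gamma)$, certains problèmes de dimension finie admettent une orbite périodique non constante. Le seuil est d'ordre $\gamma+\gamma^2$, et il est équivalent à $4\gamma$ lorsque $\gamma\to0$.

**Abstract.** Let $\Phi$ be a convex function with $L$-Lipschitz gradient on a Hilbert space, and let $C$ be a closed convex set on which $\Phi$ attains its minimum. Attouch and Alvarez showed that the solutions of
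$$\ddot u+\gamma\dot u+u-\mathrm{proj}_C(u-\mu\nabla\Phi(u))=0$$
converge weakly to minimizers when $\gamma>\sqrt2$ and $\mu L\le2$. Boţ and Csetnek obtained the same conclusion when $\mu L<\gamma^2-1$. For every $\gamma>0$ we give a variational formula for the dimension-free threshold $\Lambda(\gamma)$. Weak convergence holds if $\mu L<\Lambda(\gamma)$, while for $\mu L>\Lambda(\gamma)$ some finite-dimensional problem has a nonconstant periodic solution. We prove that
$$4\gamma\max\{\gamma,\sqrt{1+\gamma^2}-\gamma\}\le\Lambda(\gamma)\le16+27\gamma^2,\qquad\lim_{\gamma\to0}\Lambda(\gamma)/\gamma=4 .$$

**AMS classification:** 34D05, 34G20, 90C25, 93D10.

**Key words:** heavy ball with friction, gradient-projection, constrained convex minimization, weak convergence, periodic orbits, Zames–Falb multipliers.

## 1 Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The data are a convex function $\Phi:H\to\mathbb R$ with $L$-Lipschitz gradient and a closed convex set $C\subset H$ for which
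$$(\mathcal P)\qquad\min\{\Phi(v):v\in C\}$$
has a solution. We ask which frictions $\gamma>0$ and step sizes $\mu>0$ guarantee that all the trajectories of
$$(E_{\gamma,\mu})\qquad\ddot u+\gamma\dot u+u-\mathrm{proj}_C(u-\mu\nabla\Phi(u))=0$$
converge weakly to solutions of $(\mathcal P)$.

For $C=H$ no condition is needed, by a theorem of Alvarez [1]. The constrained system goes back to Antipin [2]. Attouch and Alvarez [3, Theorem 3.1] proved weak convergence for $\gamma>\sqrt2$ and $\mu L\le2$, using the cocoercivity of the operator in $(E_{\gamma,\mu})$. Attouch and Maingé [4] treated general $\beta$-cocoercive operators under the condition $\beta\gamma^2>1$. Boţ and Csetnek [7] obtained weak convergence for $(E_{\gamma,\mu})$ in each of the two cases
$$\mu L\le2\ \text{ and }\ \gamma^2>\frac4{4-\mu L},\qquad\text{or}\qquad\mu L<\gamma^2-1 .$$
These are the best conditions we know of for general convex data, and both force $\gamma>1$. Boţ, Csetnek and László [8] allow $\Phi$ to be nonconvex. Their convergence theorem concerns bounded trajectories in $\mathbb R^n$, and requires small steps and a Kurdyka–Łojasiewicz property.

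Cocoercivity does not record that $\nabla\Phi$ and the normal cone to $C$ are both subdifferentials. Using this information, we show in Theorem 3.1 that weak convergence holds for *every* friction $\gamma>0$, provided that
$$\mu L<4\gamma\max\{\gamma,\sqrt{1+\gamma^2}-\gamma\}.\tag{1}$$
This region contains those of [3] and [7]. For the steps $\mu L\le2$ of [3], it replaces $\gamma>\sqrt2$ by $\gamma>1/\sqrt2$.

We also show how far such a condition can go. There is a number $\Lambda(\gamma)$, given by formula (9) below, such that convergence holds for $\mu L<\Lambda(\gamma)$ and fails on some finite-dimensional problem for $\mu L>\Lambda(\gamma)$. The right side of (1) is within an absolute factor of $\Lambda(\gamma)$ for all $\gamma$, and their ratio tends to $1$ as $\gamma\to0$. In particular, the theorem of Alvarez does not extend to the constrained system for any fixed $\mu L>0$. We do not decide the case $\mu L=\Lambda(\gamma)$.

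Our tools come from absolute stability theory. They are the multipliers of O'Shea [13] and Zames–Falb [15], with Popov's multiplier as a limiting case, and a continuation argument in the manner of Megretski–Rantzer [12]. Lessard, Recht and Packard [11] applied these tools to optimization algorithms. In discrete time, the duality between multipliers and oscillations in arbitrary dimension was used by Kharitenko–Scherer [10] for input-output stability, and by Pasechnyuk-Vilensky–Takáč [14] for the unconstrained strongly convex heavy ball iteration. The realization of a cycle through the squared distance to a convex hull appears in Goujaud–Taylor–Dieuleveut [9]. Here time is continuous, two nonlinearities interact, and there is no strong convexity. The last step of the convergence proof uses Opial's lemma, as in [1, 3].

## 2 A frequency formulation of the system $(E_{\gamma,\mu})$

Our standing assumption is the following.

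$(H)$ The function $\Phi:H\to\mathbb R$ is convex and differentiable, $\nabla\Phi$ is $L$-Lipschitz, $C$ is closed and convex, and $S:=\mathrm{Argmin}_C\Phi\neq\emptyset$.

Fix $z\in S$, let $\delta_C$ be the indicator function of $C$, and put
$$f(v)=\mu\Phi(z+v)-\mu\langle\nabla\Phi(z),v\rangle,\qquad g(v)=\delta_C(z+v)+\mu\langle\nabla\Phi(z),v\rangle .$$
Writing $u$ in place of $u-z$, we turn $(E_{\gamma,\mu})$ into
$$\ddot u+\gamma\dot u+Au=0,\qquad Av=v-\mathrm{prox}_g(v-\nabla f(v)).\tag{2}$$
For every positive $\ell\ge\mu L$ the new data satisfy:

$(H_\ell)$ The function $f$ is convex, $\nabla f$ is $\ell$-Lipschitz and $\nabla f(0)=0$. The function $g$ is proper, closed and convex, and $0\in\partial g(0)$.

Under $(H_\ell)$ the operator $A$ is $(2+\ell)$-Lipschitz and $A0=0$. To any curve $u$ we attach
$$a=\nabla f(u),\qquad y=u-a/\ell,\qquad p=\mathrm{prox}_g(u-a),\qquad n=u-a-p.\tag{3}$$
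A convex function with $\ell$-Lipschitz gradient is the infimal convolution of $\frac\ell2|\cdot|^2$ with a proper closed convex function $\tilde f$; see [5, Theorem 18.15]. Hence
$$n\in\partial g(p),\qquad a\in\partial\tilde f(y),\qquad0\in\partial\tilde f(0).\tag{4}$$
Equation (2) is now the linear relation $p=\ddot u+\gamma\dot u+u$, which we study by Fourier transform. For a real frequency $\omega$ we always write
$$s=i\omega,\qquad x=\omega^2,\qquad Q=1+\gamma s+s^2 .$$
The letter $K$ denotes positive constants that may change from line to line.

Let $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification. A *multiplier* is a function
$$M(\omega)=bs+\int_{\widehat{\mathbb R}}k(\omega,\tau)\,\rho(d\tau),\qquad k(\omega,\tau)=1-e^{s\tau}+\frac{1-e^{s\tau}+s\tau}{\tau^2},\tag{5}$$
where $b\in\mathbb R$, $\rho$ is a finite nonnegative measure, $k(\omega,0)=x/2$ and $k(\omega,\infty)=1$. This is the Lévy–Khintchine representation, and $M$ determines $(b,\rho)$; see [6]. We put $\|M\|=|b|+\rho(\widehat{\mathbb R})$.

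The multipliers form a convex cone which contains $1$, $\pm s$ and $x$. It also contains $\int(1-e^{s\tau})\nu(d\tau)$ for every finite measure $\nu\ge0$ on $\mathbb R$: take $\rho=\frac{\tau^2}{1+\tau^2}\nu$ and adjust $b$. In particular it contains
$$e_\beta:=\frac{\beta s}{1+\beta s}=\int_0^\infty(1-e^{-\beta st})e^{-t}dt,\qquad\beta\in\mathbb R .$$

**Lemma 2.1** *Multipliers have the following properties.*

*(a) $M$ is continuous, $M(-\omega)=\overline{M(\omega)}$, $\mathrm{Re}\,M\ge0$ and $|M|\le(2+x)\|M\|$. The function $\sqrt{\mathrm{Re}\,M}$ is subadditive.*

*(b) With an absolute constant $K$, one has $\rho(\widehat{\mathbb R})\le K\int_{1/4}^{1/2}\mathrm{Re}\,M\,d\omega$ and $\|M\|\le K\sup_{[0,1]}|M|$.*

*(c) If $\mathrm{Re}\,M$ has no positive zero, then $\inf_{0<|\omega|\le\Omega}\mathrm{Re}\,M/x>0$ for every $\Omega$. If $\mathrm{Re}\,M(\omega_1)=0$ with $\omega_1>0$, then for some real $c$ the function $M-cs$ is $\omega_1$-periodic and vanishes at $0$.*

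*(d) If $\|M_j\|$ is bounded, there is a multiplier $M$ such that, along a subsequence, $\|M_j\|\to\|M\|$ and $\int\chi M_j\to\int\chi M$ for all $\chi\in\mathcal C^1_c(\mathbb R;\mathbb C)$. If in addition $\rho_j$ is carried by $[-\pi j,\pi j]$, then also $\frac1j\sum_{m\in\mathbb Z}(\chi M_j)(m/j)\to\int\chi M$.*

**Proof of lemma 2.1.** We have $|k|\le2+x/2$ and $\mathrm{Re}\,k=2(1+\tau^{-2})\sin^2(\omega\tau/2)$. Together with Minkowski's inequality, this gives (a).

By the Riemann–Lebesgue lemma, $\tau\mapsto\int_{1/4}^{1/2}\mathrm{Re}\,k\,d\omega$ is continuous on the compact space $\widehat{\mathbb R}$. It is also positive, which gives the first bound in (b). The second follows by evaluating (5) at $\omega=1$.

As $\omega\to0$ we have $\mathrm{Re}\,k/x\to(1+\tau^2)/2$, so Fatou's lemma gives the first part of (c). If $\mathrm{Re}\,M(\omega_1)=0$, then $\rho$ is carried by the nonzero multiples of $2\pi/\omega_1$, and the second part follows.

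For (d), extract a subsequence along which $b_j$ converges and $\rho_j$ converges weakly on $\widehat{\mathbb R}$. The function $I(\tau)=\int\chi k\,d\omega$ is continuous on $\widehat{\mathbb R}$, which gives the first assertion. The Riemann sums $I_j(\tau)=\frac1j\sum_m\chi(m/j)k(m/j,\tau)$ converge to $I$ locally uniformly on $\mathbb R$. For $1\le|\tau|\le\pi j$, summation by parts gives
$$\Big|\frac1j\sum_m\chi(m/j)e^{im\tau/j}\Big|\le\frac{\|\chi'\|_{L^1}}{j|1-e^{i\tau/j}|}\le\frac{\pi\|\chi'\|_{L^1}}{2|\tau|}.$$
In that range, therefore, $I_j=\frac1j\sum_m\chi(m/j)+O(1/|\tau|)$ uniformly in $j$, while $I=\int\chi+O(1/|\tau|)$. Hence $\sup_{|\tau|\le\pi j}|I_j-I|\to0$, which proves the last assertion. ∎

We use the unitary Fourier transform, and we extend the scalar product to the complexification of $H$, linearly in the first argument. For $p,n\in W^{1,2}(\mathbb R;H)$ put
$$B_M(p,n)=\mathrm{Re}\int_{\mathbb R}M\langle\hat p,\hat n\rangle\,d\omega .$$
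Part (a) of the next lemma is the inequality of [13, 15].

**Lemma 2.2** *(a) If $g$ is proper, closed and convex, $0\in\partial g(0)$ and $n(t)\in\partial g(p(t))$ for all $t$, then $B_M(p,n)\ge0$.*

*(b) If $p$ or $n$ vanishes outside $[-1,0]$, then $|B_M(p,n)|\le3\|M\|\,\|p\|_{W^{1,\infty}}\|n\|_{W^{1,\infty}}$.*

**Proof of lemma 2.2.** The function
$$\varphi(\tau)=\int\langle p(t)-p(t+\tau),n(t)\rangle dt=\mathrm{Re}\int(1-e^{s\tau})\langle\hat p,\hat n\rangle d\omega$$
is of class $\mathcal C^2$, with $\varphi(0)=0$ and $\varphi''(\tau)=\int\langle\dot p(t+\tau),\dot n(t)\rangle dt$. By Fubini's theorem,
$$B_M(p,n)=-b\varphi'(0)+\int\Big[\varphi(\tau)+\frac{\varphi(\tau)-\tau\varphi'(0)}{\tau^2}\Big]\rho(d\tau),$$
where the integrand is extended to $0$ and $\infty$ by continuity. Bounding $\varphi$, $\varphi'(0)$ and $\varphi''$ gives (b).

In case (a), normalize $g(0)=0$. Then $0\le g(p)\le\langle n,p\rangle$, so $g(p)$ is integrable, and
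$$\varphi(\tau)\ge\int\big[g(p(t))-g(p(t+\tau))\big]dt=0 .$$
Thus $\varphi\ge0$ and $\varphi'(0)=0$, whence $B_M(p,n)\ge0$. ∎

We shall apply one multiplier to each of the first two inclusions in (4). For $(u,a)\in\mathbb C^2$ define
$$G=(Q-|Q|^2)|u|^2-Qu\bar a,\qquad F=u\bar a-|a|^2/\ell .\tag{6}$$
These are the products $p\bar n$ and $y\bar a$ when $p=Qu$. With a pair $(M,N)$ we associate, at each frequency, the Hermitian form
$$\mathcal F_\ell[M,N](u,a)=-\mathrm{Re}(MG+NF)=R_M|u|^2-\mathrm{Re}\big[(N-MQ)u\bar a\big]+\frac{\mathrm{Re}\,N}\ell|a|^2,\tag{7}$$
where
$$R_M=\mathrm{Re}\big[M(|Q|^2-Q)\big]=x(x+\gamma^2-1)\,\mathrm{Re}\,M+\gamma\omega\,\mathrm{Im}\,M .$$
A pair of multipliers $(M,N)\ne(0,0)$ is called an *$\ell$-certificate* if this form is nonnegative for every $\omega$, that is, if
$$R_M\ge0\quad\text{and}\quad\ell\,|N-MQ|^2\le4R_M\,\mathrm{Re}\,N\qquad\text{on }\mathbb R.\tag{8}$$
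By symmetry and continuity it is enough to check $\omega>0$. An $\ell$-certificate is also an $\ell'$-certificate for $\ell'<\ell$. We define
$$\Lambda(\gamma)=\sup\{\ell>0:\text{ there is an $\ell$-certificate}\}.\tag{9}$$

**Lemma 2.3** *For every $\gamma>0$, one has $\Lambda(\gamma)\ge4\gamma^2$ and $\Lambda(\gamma)\ge4\gamma(\sqrt{1+\gamma^2}-\gamma)$.*

**Proof of lemma 2.3.** Take first
$$M=\frac{1+s/\gamma}{1+\gamma s}=1+(\gamma^{-2}-1)e_\gamma,\qquad N=1+s/\gamma .$$
Then
$$N-MQ=xM,\qquad\mathrm{Re}\,N=1,\qquad R_M=\frac{x^2(x+\gamma^2)}{1+\gamma^2x}=\gamma^2x^2|M|^2,$$
so (8) holds with $\ell=4\gamma^2$. For $\gamma\le1$ both functions are multipliers. For $\gamma>1$ we multiply both by the positive function $(1+\gamma^2x)/(1+x/\gamma^2)$. This preserves (8) and produces the multipliers
$$1+(\gamma^2-1)e_{-1/\gamma}\qquad\text{and}\qquad1+\gamma^3s+(\gamma^4-1)e_{-1/\gamma}.$$

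Next let $T=\gamma+\sqrt{1+\gamma^2}$, and take the multipliers $M=s/(1+\gamma s)$ and $N=s/(1+Ts)$. With $w=(1-x)^2+(1+\gamma^2)x$ we find
$$R_M=\frac{\gamma xw}{1+\gamma^2x},\qquad\mathrm{Re}\,N=\frac{Tx}{1+T^2x},\qquad N-MQ=x\,\frac{T+(1+\gamma T)s+Ts^2}{(1+\gamma s)(1+Ts)} .$$
Since $1+\gamma T=T\sqrt{1+\gamma^2}$, the numerator of the last fraction has squared modulus $T^2w$. Hence (8) holds with $\ell=4\gamma/T=4\gamma(\sqrt{1+\gamma^2}-\gamma)$. ∎

To control the velocity we need a strict form of (8). The next lemma shows that any decrease of $\ell$ provides it.

**Lemma 2.4** *If $0<\ell'<\Lambda(\gamma)$, there are multipliers $M',N'$ such that $\mathcal F_{\ell'}[M',N'](u,a)\ge\frac x2|u|^2$ for all $\omega,u,a$.*

**Proof of lemma 2.4.** Let $(M,N)$ be an $\ell$-certificate with $\ell>\ell'$.

*First case: $\mathrm{Re}\,N$ has no positive zero.* Put $M_1=x+s/\gamma$ and $N_1=\ell x+s/\gamma$. Then
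$$R_{M_1}=x\big[x^2+(\gamma^2-1)x+1\big]\ge3x/4,$$
and $N_1-M_1Q$ is a polynomial in $\omega$, divisible by $x$, with leading term $x^2$. Minimizing (7) in $a$, we obtain $\mathcal F_{\ell'}[M_1,N_1]\ge\frac x2|u|^2$ for $|\omega|$ larger than some $\Omega$. For $|\omega|\le\Omega$, Young's inequality gives $\mathcal F_{\ell'}[M_1,N_1]\ge\frac x2|u|^2-Kx|a|^2$. On the other hand,
$$\mathcal F_{\ell'}[M,N]\ge(1/\ell'-1/\ell)\,\mathrm{Re}\,N\,|a|^2 .$$
By lemma 2.1(c), it suffices to add a large multiple of $(M,N)$ to $(M_1,N_1)$.

*Second case: $\mathrm{Re}\,N(\omega_1)=0$ for some $\omega_1>0$.* We reduce this case to the first.

At the points $m\omega_1$, $m\in\mathbb Z$, lemma 2.1(c) and (8) give $MQ=N=cs$, and so $\mathrm{Re}\,M=c\gamma x/|Q|^2$. This tends to $0$ as $m\to\infty$. Since $\sqrt{\mathrm{Re}\,M}$ is even and subadditive, and $\omega_1=(m+1)\omega_1-m\omega_1$, we get $\mathrm{Re}\,M(\omega_1)=0$. Thus $c=0$ and $M(\omega_1)=0$, and both $M$ and $N$ are $\omega_1$-periodic.

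We next locate the zeros of $\mathrm{Re}\,N$. By lemma 2.1(c), a multiplier that vanishes near $0$ vanishes identically. So there are $h_j\to0$ with $(M,N)(h_j)\neq0$. Let $(\xi,\eta)$ be a cluster point of these vectors after normalization in $\mathbb C^2$. By periodicity, $\mathcal F_\ell[\xi,\eta]\ge0$ at the frequencies $0$ and $\pm\omega_1$. The frequency $0$ gives $\eta=\xi$. The frequency $\omega_1$ then gives $\mathrm{Re}\,\xi>0$, because $Q(\omega_1)\ne1$. Conjugating the inequality at $-\omega_1$ and adding it to the one at $\omega_1$, we get $\mathcal F_\ell[1,1]\ge0$ at $\omega_1$, that is,
$$\ell(\omega_1^2+\gamma^2)\le4(\omega_1^2+\gamma^2-1).$$
Hence $\kappa:=4/\ell-1$ is positive, and every positive zero of $\mathrm{Re}\,N$ satisfies $x\ge1-\gamma^2+1/\kappa$.

Now let $\omega>0$ be a zero of $R_M$ at which $\mathrm{Re}\,N>0$. There $N=MQ$, so that $M\ne0$ and $\mathrm{Re}\,N=|Q|^2\,\mathrm{Re}\,M$. Write (8) at $\omega+m\omega_1$, divide by $|Q(\omega+m\omega_1)|^2$ and let $m\to\infty$. This gives, at $\omega$,
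$$\ell|M|^2\le4\,\mathrm{Re}\,M\,\mathrm{Re}\,N=4|Q|^2(\mathrm{Re}\,M)^2 .$$
Since $M(|Q|^2-Q)$ is purely imaginary, $\mathrm{Re}\,M/|M|=\gamma\omega/(|Q|\,|Q-1|)$. As $|Q-1|^2=x(x+\gamma^2)$, we obtain $\ell\le4\gamma^2/(x+\gamma^2)$, that is, $x\le\gamma^2\kappa$.

Consequently, for every $\ell''<\ell$, the form $\mathcal F_{\ell''}[M,N]$ is positive definite whenever
$$\gamma^2\kappa<x<1-\gamma^2+1/\kappa .\tag{10}$$

For $\lambda>0$, the multiplier $P=x+\gamma\lambda s$ satisfies the identity
$$(1+\lambda)R_P\,\mathrm{Re}\,P-|P-PQ|^2=\lambda x^2\,(x-\gamma^2\lambda)\,(x-1+\gamma^2-1/\lambda).\tag{11}$$
If $\gamma^2\kappa\ge1$, take $\lambda=\gamma^{-2}\le\kappa$. The right side of (11) is then nonnegative, so $(P,P)$ is an $\ell$-certificate to which the first case applies.

If $\gamma^2\kappa<1$, take $\lambda\in\,]\kappa,\gamma^{-2}[$ such that $\ell'':=4/(1+\lambda)>\ell'$. By (11), $\mathcal F_{\ell''}[P,P]\ge0$ outside the set $\gamma^2\lambda\le x\le1-\gamma^2+1/\lambda$, which is a compact subset of (10). For large $K$, the pair $(P+KM,P+KN)$ is therefore an $\ell''$-certificate, and the first case applies to it. ∎

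We now show that the second certificate of lemma 2.3 is asymptotically optimal for small friction.

**Lemma 2.5** *One has $\limsup_{\gamma\to0}\Lambda(\gamma)/\gamma\le4$.*

**Proof of lemma 2.5.** Let $c>0$ and $\gamma_j\to0$, and suppose that $(M_j,N_j)$ is a $c\gamma_j$-certificate for the friction $\gamma_j$. We must prove that $c\le4$.

By (8), $M_j\neq0$, so we may assume $\|M_j\|=1$. For large $j$, the inequality $R_{M_j}\ge0$ gives $0\le\mathrm{Re}\,M_j\le K\gamma_j\,\mathrm{Im}\,M_j$ on $[1/4,1/2]$. By lemma 2.1(a) and (b),
$$M_j=b_js+\gamma_jP_j,$$
where $b_j\to1$ and the $P_j$ are multipliers with $\|P_j\|\le K$. Hence $R_{M_j}/\gamma_j$ is bounded on $[0,1]$, and (8) gives $|N_j-M_jQ|^2\le K|N_j|$ there. So $\|N_j\|$ is bounded too.

Let $P$ and $N$ be limits of $P_j$ and $N_j$ given by lemma 2.1(d). For fixed $\alpha\in\mathbb C$, integrate the inequality $\gamma_j^{-1}\mathcal F_{c\gamma_j}[M_j,N_j](1,c\gamma_j\alpha)\ge0$ against nonnegative test functions and pass to the limit. We obtain, for all $\omega$ and $\alpha$,
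$$x+x(x-1)\,\mathrm{Re}\,P-c\,\mathrm{Re}\big[(N-s-s^3)\bar\alpha\big]+c|\alpha|^2\,\mathrm{Re}\,N\ge0 .\tag{12}$$

For $x\le1$ this implies
$$c|N-s-s^3|^2\le4x\,\mathrm{Re}\,N\le4x|N-s-s^3| ,$$
so $N-s=O(x)$ near $0$. Let $\rho$ be the measure of $N$. By Fatou's lemma, $\sigma=(1+\tau^2)\rho$ is a finite measure carried by $\mathbb R$. We can then rearrange (5) as
$$N-s=\int\frac{1-e^{s\tau}+s\tau}{\tau^2}\,\sigma(d\tau).\tag{13}$$
No linear term remains, because both sides are $O(x)$.

Put $\Delta=1+s+s^2$, so that $|\Delta|^2=1-x+x^2$ and $1+s^3=(1+s)\bar\Delta$. Choose $\bar\alpha=(1+s^3)/2$ in (12). Then $\bar\alpha-|\alpha|^2=(1+s^3)^2/4$ and $\mathrm{Re}(s^3\bar\alpha)=-x^3/2$. Division by $x|\Delta|^4$ gives
$$\frac{1-cx^2/2}{|\Delta|^4}\ \ge\ \frac{(1-x)\,\mathrm{Re}\,P}{|\Delta|^4}+\frac c4\,\mathrm{Re}\Big[\frac{N-s}x\,\frac{(1+s)^2}{\Delta^2}\Big].\tag{14}$$
All three terms are integrable on $\mathbb R$. Since $\int|\Delta|^{-4}d\omega=\pi$ and $\int x^2|\Delta|^{-4}d\omega=\pi/2$, the left side has integral $\pi(1-c/4)$. It remains to show that both terms on the right have nonnegative integrals.

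By (5), (13) and Fubini's theorem, it suffices to prove that
$$J_1(\tau)=\int\frac{(1-x)(1-\cos\omega\tau)}{|\Delta|^4}d\omega,\qquad J_2(\tau)=\int\frac{1-e^{s\tau}+s\tau}x\,\frac{(1+s)^2}{\Delta^2}d\omega$$
are nonnegative for all real $\tau$. The contributions of $\tau=0$ and $\tau=\infty$ are then nonnegative by passage to the limit.

For $\tau\ge0$ put $\theta=\sqrt3\,\tau/2$ and
$$\phi(\tau)=e^{-\tau/2}\Big(\cos\theta+\frac{\sin\theta}{\sqrt3}\Big),\qquad\psi(\tau)=\frac4{3\sqrt3}e^{-\tau/2}(\sin\theta-\theta\cos\theta).$$
Their Laplace transforms are $(1+s)/\Delta$ and $1/\Delta^2$. We use Fourier inversion and the identities
$$\frac{-4s(1-x)}{|\Delta|^4}=\frac1{\Delta^2}-\frac1{\bar\Delta^2},\qquad\frac1{s\Delta^2}=\frac1s-\frac{1+s}\Delta-\frac{1+s}{\Delta^2},\qquad\frac{(1+s)^2}{s\Delta^2}=\frac1s-\frac{1+s}\Delta+\frac1{\Delta^2}.$$
The function $J_1$ is even and vanishes at $0$. The first two identities give
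$$J_1(\tau)=\frac\pi2\int_0^\tau\psi=\frac\pi2\,(1-\phi-\psi-\psi')(\tau)\qquad(\tau\ge0).$$
Next, $J_2(0)=J_2'(0)=0$ and $J_2''(\tau)=\int e^{s\tau}(1+s)^2\Delta^{-2}d\omega$. The zeros of $\Delta$ lie in $\mathrm{Re}\,s<0$, so $J_2=0$ for $\tau\le0$. The third identity gives
$$J_2'(\tau)=2\pi\,(1-\phi+\psi)(\tau)\qquad(\tau\ge0).$$

For $0\le\theta\le\pi$ we have $\psi\ge0$ and $\phi\le1$. For $\theta\ge\pi$ we have
$$|\phi|+\max\{|\psi|,|\psi+\psi'|\}\le e^{-\theta/\sqrt3}\Big(\frac2{\sqrt3}+\frac{4(1+\theta)}{3\sqrt3}\Big)<1,$$
since the middle expression is decreasing and is less than $0.71$ at $\theta=\pi$. In both ranges $J_1\ge0$ and $J_2'\ge0$. Thus $J_1,J_2\ge0$, and $c\le4$. ∎

We finish this section with the objects dual to certificates. Consider a finite family $(\omega_m,u_m,a_m)_{1\le m\le d}$, where the $\omega_m$ are positive integer multiples of a common positive number, repetitions being allowed, and the $(u_m,a_m)\in\mathbb C^2$ are not all zero. Define $G_m,F_m$ by (6). We call the family an *$\ell$-cycle* if, for all real $\tau$,
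$$\varphi_G(\tau):=\mathrm{Re}\sum_mG_m(1-e^{i\omega_m\tau})\ge0,\qquad\varphi_F(\tau):=\mathrm{Re}\sum_mF_m(1-e^{i\omega_m\tau})\ge0 .\tag{15}$$

**Lemma 2.6** *Let $\mu L=\ell$, and suppose that there is an $\ell$-cycle with $d$ terms. Then there are compact convex sets $C,D\subset\mathbb R^{2d}$ containing $0$ such that $(E_{\gamma,\mu})$, with $\Phi=\frac L2\mathrm{dist}(\cdot,D)^2$, has a nonconstant periodic solution. These data satisfy $(H)$.*

**Proof of lemma 2.6.** In $\mathbb C^d=\mathbb R^{2d}$ define the periodic curves
$$u(t)=(u_me^{i\omega_mt})_m,\qquad a(t)=(a_me^{i\omega_mt})_m,$$
and put $p=\ddot u+\gamma\dot u+u$, $n=u-a-p$ and $y=u-a/\ell$. Let $C$ and $D$ be the convex hulls of the ranges of $p$ and $y$. They are compact, and they contain $0$ because both curves have mean zero. For all $t$ and $\tau$,
$$\langle p(t)-p(t+\tau),n(t)\rangle=\varphi_G(\tau)\ge0,\qquad\langle y(t)-y(t+\tau),a(t)\rangle=\varphi_F(\tau)\ge0 .$$
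So $n(t)$ is normal to $C$ at $p(t)$, and $a(t)$ is normal to $D$ at $y(t)$. It follows that
$$\mathrm{proj}_Du=y,\qquad\mu\nabla\Phi(u)=\ell(u-y)=a,\qquad\mathrm{proj}_C(u-a)=p,$$
which is $(E_{\gamma,\mu})$. If $u$ were constant, it would vanish, and then $a=\mu\nabla\Phi(0)=0$, which is excluded. Finally, $\Phi$ is convex, $\nabla\Phi=L(I-\mathrm{proj}_D)$ is $L$-Lipschitz, and $0\in S$. ∎

## 3 The main result

**Theorem 3.1** *Let $\gamma>0$ and $\mu>0$, and let $\Lambda(\gamma)$ be defined by (9).*

***(A)** Assume $(H)$ and $\mu L<\Lambda(\gamma)$. The latter holds in particular under condition (1). For all $u_0,v_0\in H$, the system $(E_{\gamma,\mu})$ has a unique solution $u\in\mathcal C^2([0,+\infty[;H)$ with $u(0)=u_0$ and $\dot u(0)=v_0$. Moreover:*

*(i) $\int_0^\infty(|\dot u|^2+|\ddot u|^2)\,dt\le K\big(\mathrm{dist}(u_0,S)^2+|v_0|^2\big)$, where $K$ depends only on $\gamma$ and $\mu L$;*

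*(ii) $\dot u(t)\to0$ and $\ddot u(t)\to0$ as $t\to+\infty$;*

*(iii) $u(t)$ converges weakly to a point of $S$ as $t\to+\infty$.*

***(B)** If $\mu L>\Lambda(\gamma)$, there are a finite-dimensional space $H$ and data $\Phi,C$ satisfying $(H)$, with $C$ compact, for which $(E_{\gamma,\mu})$ has a nonconstant periodic solution.*

***(C)** The threshold satisfies*
$$4\gamma\max\{\gamma,\sqrt{1+\gamma^2}-\gamma\}\le\Lambda(\gamma)\le16+27\gamma^2 .$$
*Furthermore $\Lambda(\gamma)\le6\gamma$ for $\gamma\le1/15$, and $\Lambda(\gamma)/\gamma\to4$ as $\gamma\to0$.*

**Proof of theorem 3.1.** We begin with (A). Existence and uniqueness hold because the operator $A$ is Lipschitz. Fix $\ell$ with $\mu L<\ell<\Lambda(\gamma)$. By lemma 2.4, fix multipliers $M,N$ such that
$$\mathcal F_\ell[M,N](u,a)\ge\frac x2|u|^2 .\tag{16}$$
Summing over an orthonormal basis extends (16) to vectors $u,a$ in the complexification of $H$.

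Write $U=(u,\dot u)$. In the first two steps, $f$ and $g$ are arbitrary functions satisfying $(H_\ell)$, $u$ solves (2), and the constants depend only on $\gamma,\ell,M,N$.

*Step 1: the velocity controls the trajectory.* Suppose that $J:=|U(0)|^2+\int_0^\infty|\dot u|^2$ is finite. The function $w=\ddot u$ is locally Lipschitz, and (2) gives
$$|\dot w+\gamma w|\le(2+\ell)|\dot u|\quad\text{a.e.}\tag{17}$$
Thus $\frac d{dt}|w|^2+\gamma|w|^2\le K|\dot u|^2$. It follows that $\int_0^\infty|\ddot u|^2\le KJ$, and then that $\sup|\dot u|^2\le KJ$.

In the notation (3), we have $Au=a+n=u-p$. By (4), $\langle n,p\rangle\ge0$ and $|a|^2\le\ell\langle a,u\rangle$. Therefore
$$\langle Au,u\rangle=\langle a,u\rangle+\langle n,p\rangle+\langle Au-a,Au\rangle\ge\tfrac12\langle a,u\rangle-\tfrac\ell2|Au|^2 .$$
For $h=\frac12|u|^2$ this yields
$$\ddot h+\gamma\dot h+\tfrac12\langle a,u\rangle\le|\dot u|^2+\tfrac\ell2|\ddot u+\gamma\dot u|^2 .\tag{18}$$
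Integration gives $\dot h+\gamma h+\frac12\int_0^t\langle a,u\rangle\le KJ$. Hence $h\le KJ$ and $|\dot h|\le KJ$, and we obtain
$$\sup_{t\ge0}|U|^2+\int_0^\infty\big(|\ddot u|^2+\langle\nabla f(u),u\rangle\big)dt\le KJ .\tag{19}$$

*Step 2: an estimate for exponentially decaying solutions.* Suppose that $U(t)\to0$ exponentially, and let $U_*=\sup_{t\ge0}|U|$. Extend $u$ to $t<0$ by its second-order Taylor polynomial at $0$, multiplied by a fixed smooth cutoff equal to $1$ near $0$ and to $0$ for $t\le-1$.

Define $a,y,p,n$ on all of $\mathbb R$ by (3). They are Lipschitz functions of $u$ that vanish at $u=0$. So they belong to $W^{1,2}(\mathbb R;H)$, and their $W^{1,\infty}$ norms are at most $KU_*$. The defect
$$r=\ddot u+\gamma\dot u+u-p$$
is continuous, vanishes outside $[-1,0]$, and satisfies $\|r\|_{W^{1,\infty}}\le K|U(0)|$.

The Fourier transforms of $p+r$ and $n-r$ are $Q\hat u$ and $(1-Q)\hat u-\hat a$. By (7) and (16),
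$$\frac12\int_{\mathbb R}|\dot u|^2dt\le\int_{\mathbb R}\mathcal F_\ell[M,N](\hat u,\hat a)\,d\omega=-B_M(p+r,n-r)-B_N(y,a).$$
By (4) and lemma 2.2(a), both $B_M(p,n)$ and $B_N(y,a)$ are nonnegative. By lemma 2.2(b), the terms containing $r$ are bounded by $K|U(0)|U_*$. Thus $J\le K|U(0)|U_*$. Since $U_*^2\le KJ$ by (19), we conclude that
$$\sup_{t\ge0}|U|^2+\int_0^\infty\big(|\dot u|^2+\langle\nabla f(u),u\rangle\big)dt\le K_0|U(0)|^2 .\tag{20}$$
The constant $K_0$ does not depend on the rate of decay.

*Step 3: continuation.* Return to the functions $f,g$ built from $\Phi$, $C$ and $z\in S$. Fix $0<\varepsilon<\min\{1,\ell-\mu L\}$ and put
$$f_\theta=\theta f+\frac\varepsilon2|\cdot|^2,\qquad0\le\theta\le1 .$$
Each pair $(f_\theta,g)$ satisfies $(H_\ell)$. Let $A_\theta$ be its operator, and call $\theta$ *stable* if all the solutions of the corresponding system (2) decay exponentially.

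The value $0$ is stable. Indeed, $\mathrm{prox}_g$ is a nonexpansive gradient map, so $A_0=I-\mathrm{prox}_g((1-\varepsilon)\,\cdot)$ is the gradient of a function $W$ with $W(0)=0$, and $\varepsilon|v|^2\le\langle A_0v,v\rangle\le2|v|^2$. For small $\eta>0$, the energy $W(u)+\frac12|\dot u|^2+\eta\langle u,\dot u\rangle$ is comparable to $|U|^2$. Its derivative
$$-(\gamma-\eta)|\dot u|^2-\eta\gamma\langle u,\dot u\rangle-\eta\langle A_0u,u\rangle$$
is at most a negative multiple of $|U|^2$.

Now let $\theta$ be stable. By (20) and time invariance,
$$\varepsilon\int_0^\infty|U|^2dt\le K_0|U(0)|^2,\qquad|U(t)|^2\le K_0|U(t')|^2\quad(t'\le t).$$
Hence $t|U(t)|^2\le K_0^2|U(0)|^2/\varepsilon$. At the time $t_0=16K_0^2/\varepsilon$, this gives $|U(t_0)|\le\frac14|U(0)|$.

We have $|A_{\theta'}v-A_\theta v|\le\ell|\theta'-\theta||v|$. By Gronwall's lemma there is $\delta>0$, independent of $\theta$, such that for $|\theta'-\theta|\le\delta$ every solution of the $\theta'$-system satisfies $|U(t_0)|\le\frac12|U(0)|$. Iteration shows that $\theta'$ is stable. In finitely many steps we reach $\theta=1$.

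Thus (20) holds with $f+\frac\varepsilon2|\cdot|^2$ in place of $f$, and $K_0$ is independent of $\varepsilon$. Since $|A_1v-Av|\le\varepsilon|v|$, the solutions with fixed Cauchy data converge in $\mathcal C^1$ on bounded intervals as $\varepsilon\to0$. For the original system we obtain
$$\int_0^\infty|\dot u|^2dt\le K_0\big(|u_0-z|^2+|v_0|^2\big)\qquad\text{for every }z\in S .$$
With (19), this proves (i). By (i) and (17), both $\dot u$ and $\ddot u$ belong to $W^{1,2}(0,\infty;H)$, which proves (ii).

For (iii) we use the following classical criterion; see [3, Lemma 3.1].

**Lemma 3.1 (Opial)** *Let $S\subset H$ be nonempty and let $u:[0,+\infty[\to H$. Suppose that $|u(t)-z|$ has a finite limit for each $z\in S$, and that all weak sequential cluster points of $u$ at $+\infty$ lie in $S$. Then $u(t)$ converges weakly to a point of $S$.*

**End of the proof of theorem 3.1.** Let $z\in S$ and $h=\frac12|u-z|^2$. The function $\dot h+\gamma h$ is bounded, and by (18) its derivative is bounded above by an integrable function. It therefore has a limit. Since $\dot h\to0$, the function $h$ has a limit too.

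Next let $p=\mathrm{proj}_C(u-\mu\nabla\Phi(u))$. By (ii), $u-p\to0$. Consequently the vector
$$\mu^{-1}(u-p)+\nabla\Phi(p)-\nabla\Phi(u)\in\partial(\Phi+\delta_C)(p)$$
tends strongly to $0$. The graph of this subdifferential is sequentially weak-strong closed, so every weak cluster point of $u$ lies in $S$. Lemma 3.1 gives (iii), and (A) is proved.

*Proof of (B).* By lemma 2.6, it is enough to show that if there is no $\ell$-cycle, then there is an $\ell$-certificate.

Fix an integer $j\ge1$. Let $\mathcal V$ be the finite-dimensional space of pairs of real trigonometric polynomials with frequencies $m/j$, $0\le m\le j^2$. Let $\mathcal V_+$ be the closed cone of pairs of nonnegative polynomials. Consider the pairs $(\varphi_G,\varphi_F)$ produced in (15) by a single term $(m/j,u,a)$, with $1\le m\le j^2$ and $|u|^2+|a|^2=1$. Their convex hull $\mathcal K\subset\mathcal V$ is compact. Since (6) is quadratic in $(u,a)$, every element of $\mathcal K$ comes from a finite nonzero family. As there is no $\ell$-cycle, $\mathcal K\cap\mathcal V_+=\emptyset$.

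Hence some linear functional is nonnegative on $\mathcal V_+$ and negative on $\mathcal K$. By the bipolar theorem, it is a limit of finite nonnegative combinations of evaluations of the two components at points of $[-\pi j,\pi j]$. Since $\mathcal K$ is compact, one such combination is already negative on $\mathcal K$.

In view of (7), this means that there are finite nonnegative combinations $M_j,N_j$ of the functions $1-e^{s\tau}$, $|\tau|\le\pi j$, such that $\mathcal F_\ell[M_j,N_j]$ is positive definite at $\omega=m/j$ for $1\le m\le j^2$. Normalize them by $\|M_j\|+\|N_j\|=1$, and let $(M,N)\ne(0,0)$ be a limit given by lemma 2.1(d).

Fix $(u,a)\in\mathbb C^2$ and a nonnegative $\chi\in\mathcal C^1_c(]0,\infty[)$. The last assertion of lemma 2.1(d), applied to $\chi G$ and $\chi F$, gives
$$\int\chi\,\mathcal F_\ell[M,N](u,a)\,d\omega\ge0 .$$
By continuity, $(M,N)$ is an $\ell$-certificate.

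*Proof of (C).* The lower bound and the limit follow from lemmas 2.3 and 2.5. By (A) and lemma 2.6, the existence of an $\ell$-cycle implies $\Lambda(\gamma)\le\ell$. We construct cycles with two terms.

Let $Z_1,Z_2\in\mathbb C$ satisfy $\mathrm{Im}(Z_1+2Z_2)=0$, and put
$$X=\mathrm{Re}\,Z_1,\qquad Y=\mathrm{Re}(Z_1+4Z_2),\qquad B=\mathrm{Im}\,Z_1 .$$
Then
$$\mathrm{Re}\big[Z_1(1-e^{2it})+Z_2(1-e^{4it})\big]=2\sin^2t\,\big(X\sin^2t+2B\sin t\cos t+Y\cos^2t\big),$$
which is nonnegative for all $t$ provided that
$$X\ge0,\qquad Y\ge0,\qquad XY\ge B^2 .\tag{21}$$

Given $\omega>0$, put $q=\ell/2$ and $\beta=\gamma(1-q)/(4q\omega)$. Take the frequencies $\omega$ and $2\omega$, with
$$u_1=1,\qquad a_1=\ell(\tfrac12-i\beta),\qquad u_2=8^{-1/2},\qquad a_2=\ell(\tfrac12+4i\beta)u_2 .$$
Then $F_1=\ell(\frac14-\beta^2+i\beta)$ and $F_2=\frac\ell8(\frac14-16\beta^2-4i\beta)$. For this pair, $\mathrm{Im}(F_1+2F_2)=0$ and $(X,Y,B)=\ell\,(\frac14-\beta^2,\ \frac38-9\beta^2,\ \beta)$. So (21) holds whenever $|\beta|\le1/6$.

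The choice of $\beta$ also gives $\mathrm{Im}(G_1+2G_2)=\frac32\gamma\omega(1-q)-3\ell\beta x=0$. For the pair $(G_1,G_2)$ one finds
$$\begin{aligned}X&=(x-q)(1-x)-\gamma^2x+\tfrac12\gamma^2(1-q),\\Y&=-9x^2+3(1+q-\gamma^2)x-\tfrac32q-\tfrac32\gamma^2(1-q),\\B&=\gamma(1-q)(3x-1)/(2\omega).\end{aligned}$$

For $\gamma\le1/15$, take $\ell=6\gamma$ and $\omega=1/2$. Then $q\le1/5$, $\beta=(1-q)/6$, and
$$X\ge\frac3{80},\qquad Y\ge\frac3{16}-\frac34q-\frac94\gamma^2\ge\frac{11}{400},\qquad|B|\le\frac1{60}.$$
So (21) holds, and $\Lambda(\gamma)\le6\gamma$.

For arbitrary $\gamma$, take $\ell=16+27\gamma^2$ and $x=1+\frac94\gamma^2$. Then $|\beta|\le\gamma/(4\omega)\le1/6$. With $r=q-1=7+\frac{27}2\gamma^2$ we get
$$\begin{aligned}X&=\gamma^2\big(\tfrac74r-1-\tfrac{117}{16}\gamma^2\big)\ \ge\ \tfrac65\gamma^2r,\\Y&=r\big(\tfrac32+\tfrac{33}4\gamma^2\big)-\tfrac92-30\gamma^2-\tfrac{837}{16}\gamma^4\ \ge\ r\big(\tfrac56+\tfrac{35}8\gamma^2\big),\\B^2&=\gamma^2r^2\,\frac{(2+\frac{27}4\gamma^2)^2}{4+9\gamma^2}\ \le\ \gamma^2r^2\big(1+\tfrac{81}{16}\gamma^2\big).\end{aligned}$$
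Hence $XY\ge\gamma^2r^2(1+\frac{84}{16}\gamma^2)\ge B^2$, and $\Lambda(\gamma)\le16+27\gamma^2$. ∎

**Remarks:** 1) Part (B) gives no bound on the dimension. The two explicit cycles, however, live in $\mathbb R^4$. So the order $\gamma+\gamma^2$ of the admissible values of $\mu L$ is optimal in every space of dimension at least four. All these counterexamples are feasibility problems for two intersecting compact convex sets.

2) The proof of (A) uses only that $\delta_C$ is proper, closed and convex. It applies as written with $g(v)=\mu\Psi(z+v)+\mu\langle\nabla\Phi(z),v\rangle$, and gives the following statement.

**Theorem 3.2** *Let $\Phi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $\Psi:H\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, and assume that $S=\mathrm{Argmin}(\Phi+\Psi)$ is nonempty. If $\gamma,\mu>0$ and $\mu L<\Lambda(\gamma)$, in particular if (1) holds, then every solution of*
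$$\ddot u+\gamma\dot u+u-\mathrm{prox}_{\mu\Psi}(u-\mu\nabla\Phi(u))=0$$
*has the properties (i), (ii) and (iii) of theorem 3.1.*

**Remark:** By theorem 3.1(B), general proximal terms have the same threshold as constraints. Two questions remain open here: the behaviour at $\mu L=\Lambda(\gamma)$, and the best constant for large friction, for which we have shown only that $4\le\Lambda(\gamma)/\gamma^2\le27+o(1)$.
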